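# A SMOOTH PROOF OF THE APPROXIMATE GRADIENT PROJECTION CONDITION IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ramos, Sánchez and Schuverdt [8] showed that, for a continuously differentiable multiobjective problem in $\mathbb{R}^n$ with finitely many equality and inequality constraints, every local weak Pareto point satisfies the Multiobjective Approximate Gradient Projection (MAGP) condition. We give a short, self-contained proof of this theorem. It consists of minimizing a differentiable function on a ball, and it needs no subdifferential, no theorem of the alternative and no convergence theory for penalty methods. The data need only be differentiable.

**Keywords:** Sequential optimality conditions, weak Pareto points, exponential smoothing.

## 1 INTRODUCTION

This note concerns the problem

$$\text{Minimize } F(x)=(f_1(x),\ldots,f_r(x)) \ \text{ subject to } x\in\Omega=\{x\in\mathbb{R}^n : h(x)=0,\ g(x)\le 0\}, \tag{1}$$

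with Fréchet differentiable data $F:\mathbb{R}^n\to\mathbb{R}^r$, $h:\mathbb{R}^n\to\mathbb{R}^m$ and $g:\mathbb{R}^n\to\mathbb{R}^p$.

In [6], Martínez and Svaiter defined the Approximate Gradient Projection condition for $r=1$ and showed that local minimizers satisfy it without any constraint qualification. In [8], Ramos, Sánchez and Schuverdt defined the multiobjective version, MAGP. Their main result [8, Theorem 2] is that, for continuously differentiable data, MAGP is necessary for local weak Pareto optimality.

Their proof follows the treatment of the approximate Karush-Kuhn-Tucker (AKKT) condition in [4]. It passes to the nonsmooth objective $\max_l\{f_l(x)-f_l(x^*)\}$, uses the convergence of the external penalty method, and obtains the weights of the objectives from Clarke's calculus. The later AKKT results in [9, 10] also rely on a subdifferential of this maximum. We know of no simpler earlier proof for MAGP.

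Here we use a sum of exponentials, whose ordinary gradient displays the weights. The ingredients are classical:

- Exponential penalties go back to Kort and Bertsekas [5], and sums of exponentials were applied to minimax problems in, for example, [2].
- Monotone scalarizations are combined with external penalties in the multiobjective algorithm of [3].
- Forcing an interior minimizer by making a penalized function large on a small sphere is McShane's device [7].
- The link between the quadratic penalty and the linearized constraints, inequality (2) below, underlies the proofs in [6, 8].
- Inequality (5) below is the usual descent estimate for projected gradients; see [1].

Our contribution is to combine them into an elementary proof of the theorem of [8]. No result from these references is assumed.

A point $x^*\in\Omega$ is a *local weak Pareto solution* of (1) if, for some $\delta>0$, no $x\in\Omega$ with $\|x-x^*\|\le\delta$ satisfies $f_l(x)<f_l(x^*)$ for all $l=1,\ldots,r$. The norm is Euclidean, $P_C$ is the orthogonal projection onto a nonempty closed convex set $C$, and $s_+=\max\{s,0\}$.

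## 2 NECESSITY OF THE APPROXIMATE GRADIENT PROJECTION CONDITION

We begin with the condition to be proved.

**Definition 1** [8] *For $\gamma\in[-\infty,0]$ and $x\in\mathbb{R}^n$, let $\Omega(x,\gamma)$ be the set of all $z\in\mathbb{R}^n$ with*

1. *$g_j(x)+\nabla g_j(x)^T(z-x)\le 0$ whenever $\gamma<g_j(x)<0$,*
2. *$\nabla g_j(x)^T(z-x)\le 0$ whenever $g_j(x)\ge 0$,*
3. *$\nabla h_i(x)^T(z-x)=0$ for every $i$.*

*The condition $MAGP(\gamma)$ holds at $x^*\in\Omega$ when there are points $x^k\to x^*$ and weights $\theta^k\in\mathbb{R}^r$, with $\theta^k\ge0$ and $\sum_{l=1}^r\theta^k_l=1$, for which*

$$d(x^k,\gamma)=P_{\Omega(x^k,\gamma)}\Big(x^k-\sum_{l=1}^r\theta_l^k\nabla f_l(x^k)\Big)-x^k\to 0.$$

The set $\Omega(x,\gamma)$ is closed and convex, and it contains $x$. We measure infeasibility by

$$V(x)=\frac12\sum_{i=1}^m h_i(x)^2+\frac12\sum_{j=1}^p g_j(x)_+^2 ,$$

which is differentiable, zero on $\Omega$ and positive elsewhere. By items 2 and 3, every $z\in\Omega(x,\gamma)$ satisfies

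$$\nabla V(x)^T(z-x)=\sum_{i=1}^m h_i(x)\nabla h_i(x)^T(z-x)+\sum_{j=1}^p g_j(x)_+\nabla g_j(x)^T(z-x)\le 0. \tag{2}$$

Given $x^*\in\Omega$ and $t>0$, we scalarize (1) by the differentiable function

$$E_t(x)=\sum_{l=1}^r e^{t\,u_l(x)}+t\,V(x),\qquad\text{where}\quad u_l(x)=f_l(x)-f_l(x^*)+\frac12\|x-x^*\|^2. \tag{3}$$

**Lemma 1** *Let $x^*$ be a local weak Pareto solution of (1). For every $\rho>0$ there are $t>0$ and $x\in\mathbb{R}^n$ with $\|x-x^*\|<\rho$ and $\nabla E_t(x)=0$.*

*Proof.* We may assume $\rho\le\delta$. The continuous function $M=\max\{u_1,\ldots,u_r,V\}$ is positive on the sphere $\|x-x^*\|=\rho$. Indeed, $V(x)>0$ if $x\notin\Omega$, while if $x\in\Omega$, then $f_l(x)\ge f_l(x^*)$ for some $l$, and so $u_l(x)>0$. By compactness, we can choose $t>0$ with $tM>r$ on the whole sphere.

The terms of $E_t$ are nonnegative and $e^s\ge s$, so on the sphere

$$E_t\ \ge\ tM\ >\ r\ =\ E_t(x^*).$$

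Hence the minimum of $E_t$ over the ball $\|x-x^*\|\le\rho$ is attained at an interior point, where the gradient vanishes. $\square$

These stationary points are the ones required by Definition 1.

**Theorem 1** *Let $F$, $h$ and $g$ be differentiable, and let $x^*$ be a local weak Pareto solution of (1). Then $MAGP(\gamma)$ holds at $x^*$ for every $\gamma\in[-\infty,0]$.*

*Proof.* Fix $\rho>0$ and take $t$ and $x$ from Lemma 1. Put

$$W=\sum_{l=1}^r e^{t\,u_l(x)},\qquad \theta_l=\frac{e^{t\,u_l(x)}}{W},\qquad v=\sum_{l=1}^r\theta_l\nabla f_l(x).$$

The $\theta_l$ are positive and add up to $1$. Dividing $\nabla E_t(x)=0$ by $tW$ gives

$$v+(x-x^*)+\frac1W\nabla V(x)=0. \tag{4}$$

Let $d=P_{\Omega(x,\gamma)}(x-v)-x$. The segment from $x$ to $x+d$ lies in $\Omega(x,\gamma)$, and $x+d$ is its closest point to $x-v$. Thus $s\mapsto\|v+sd\|^2$ is minimized over $[0,1]$ at $s=1$. Its derivative there is nonpositive, that is,

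$$\|d\|^2\le -v^Td. \tag{5}$$

Using (5), then (4), then (2) with $z=x+d$, we obtain

$$\|d\|^2\ \le\ (x-x^*)^Td+\frac1W\nabla V(x)^Td\ \le\ \|x-x^*\|\,\|d\|.$$

Therefore $\|d\|\le\|x-x^*\|<\rho$. Taking $\rho=1/k$ gives $x^k$ and $\theta^k$ with $\|d(x^k,\gamma)\|\le\|x^k-x^*\|<1/k$, as required. $\square$

The sequences so constructed do not depend on $\gamma$, and the weights are explicit and strictly positive. Since continuity of the derivatives was never used, Theorem 1 contains [8, Theorem 2].

Compared with the proof in [8], three steps are saved.

1. *Convergence of penalty minimizers.* For each radius we use one value of $t$ and one minimization. There are no accumulation points to identify, and $x^k\to x^*$ holds by construction.
2. *Nonsmooth calculus.* Clarke's stationarity, sum and maximum rules are replaced by the ordinary chain rule. The maximum $M$ serves only as a lower bound and is never differentiated. The weights can always be normalized, because exponentials do not vanish.
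3. *The auxiliary projection problem.* Inequalities (2) and (5) replace the comparison of two projections by nonexpansiveness and the Karush-Kuhn-Tucker conditions used to compute the second one.
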